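# Minimum Cost Routes through Traffic Lights: PSPACE-Completeness and an Additive Approximation Scheme for a Common Cycle Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns routes through first-in-first-out networks with periodic traffic lights and integer travel times. Free-flow driving costs $\alpha$ per unit of time, and excess time, including waiting at red lights, costs $\beta$. Ahuja, Orlin, Pallottino and Scutellà proved that finding a cheapest route is NP-hard and gave a pseudopolynomial algorithm for $\alpha,\beta>0$. We prove three things. (i) With constant travel times, the problem is PSPACE-complete for all fixed rational $0\le\alpha<\beta$. For $\alpha=0$ it remains so when all lights share one cycle time. (ii) Suppose that the lights and the interval-encoded travel times share one period $C$. Then, for all rational $\alpha,\beta\ge0$, a route within $\varepsilon\beta C$ of optimal can be found, in compressed form, in time polynomial in the input length and $1/\varepsilon$. (iii) One light with a different cycle time makes it PSPACE-hard to estimate the least waiting time to within a cycle. The method also gives a fully polynomial approximation scheme for a PSPACE-complete problem on static networks: finding a walk whose partial sums have the smallest range.

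## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs, a source $s$ and a sink $f$. Loops and parallel arcs are permitted. A *route* is a walk from $s$ to $f$, so it may repeat nodes and arcs. Times are integers, and numbers are written in binary.

Routing in networks that change over time has a long history. Representative references are Dreyfus [10], Orda and Rom [15, 16], Kaufman and Smith [13], and He, Boland, Nemhauser and Savelsbergh [12]. We use the traffic light model of Ahuja, Orlin, Pallottino and Scutellà [1, 2].

A vehicle that enters arc $a$ at time $t$ leaves it at time $t+d_a(t)$, where $d_a(t)\ge0$. Throughout, we assume the *FIFO property*: $t+d_a(t)$ is nondecreasing in $t$. Let $d_a^*=\min_t d_a(t)$.

An arc may have a *light* $(g,r,h)$ at its entrance, with $g\ge1$. The light has *cycle time* $g+r$ and is green at time $t$ if
$$(t+h)\bmod (g+r)<g.$$
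Lights attached to turns reduce to this form by the node splitting of [2, Section 5].

The vehicle leaves $s$ at time 0. At a red light it waits for the next green, and it waits nowhere else. For a route $W$, let $d(W)$ be the arrival time, and let $d^*(W)$ be the sum of $d_a^*$ along $W$. The *excess time* and *cost* of $W$ are
$$e(W)=d(W)-d^*(W),\qquad c(W)=\alpha d^*(W)+\beta e(W),$$
where $\alpha,\beta\ge0$ are rational. When travel times are constant, $e(W)$ is the time spent at red lights, and we call $W$ *nonstop* if $e(W)=0$. We consider two problems.

**Minimum Excess Time Route Problem:** Find a route that minimizes $e(W)$.

**Minimum Cost Route Problem:** Find a route that minimizes $c(W)$.

Completeness statements refer to deciding whether the optimum is at most a given number.

We call a network *coordinated with cycle $C$* if every light has cycle time $C$ and every function $d_a$ has period $C$. Each $d_a$ is then given by an *interval encoding*, a list of the intervals of one period on which it is constant. Green times and offsets are arbitrary.

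It is shown in [2] that both problems are NP-hard. The same paper solves the second problem in $O(\beta nm\max\{e^*,w^*\}/\min\{\alpha,\beta\})$ time, where $e^*$ is the largest excess time on an arc and $w^*$ is the longest cycle time. This leaves open whether the problems belong to NP. It also leaves open whether good routes can be found in time that is not proportional to the magnitudes of the times or to $\beta/\alpha$.

Rounding the data does not achieve the latter. Let $s$ have a loop of travel time $C+1$ and an arc to $f$ whose light is red for the first half of each cycle. A vehicle that takes the loop $C/2$ times never stops. If the loop is rounded to length $C$, every route waits $C/2$. The example also shows that every nearly optimal route may have exponentially many arcs. We therefore describe a walk by a *program*: a list of symbols, each of which is an arc or the concatenation of two earlier symbols.

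Our contributions are as follows.

1. With constant travel times, deciding whether a nonstop route exists is PSPACE-complete in coordinated networks. If one light has a different cycle time, it is PSPACE-hard to distinguish no waiting from a full cycle of waiting.

2. If cycle times may differ, the nonstop problem is PSPACE-complete even with unit travel times and cycle times at most $n^2$. With constant travel times and unrestricted cycle times, the minimum cost route problem is PSPACE-complete for fixed $\alpha<\beta$ and is in NP for $\alpha\ge\beta$.

3. In a coordinated network, a program for a route within $\varepsilon\beta C$ of optimal can be found in time polynomial in the input length and $1/\varepsilon$. Here $\alpha$ and $\beta$ are part of the input, and $\alpha=0$ is allowed. This is our main result (Theorem 6).

4. In coordinated networks with constant travel times, the nonstop problem has polynomial smoothed complexity under random delays of the green phases. We also give a fully polynomial approximation scheme for minimizing the range of the partial sums of a walk.

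We know of no earlier guarantee like item 3 that covers $\alpha=0$ or unbounded $\beta/\alpha$. Several ingredients come from other work.

Item 1 is a short deduction from a theorem of Fearnley and Jurdziński [11]. Austin, Bose, Mazzocchi and Totzke [3] prove PSPACE-completeness of reachability when arc availability is given by logical formulas. Item 2 needs only ordinary lights and, for the nonstop problem, small numbers. Its proof uses a clock as memory, as in Cai and Furst [7], and a standard estimate from Chinese remainder arithmetic [8].

Our algorithm represents a value by two nearby attainable values that enclose it. Kellerer, Mansini, Pferschy and Speranza [14] used this device for subset sum, and Bringmann and Nakos [6] developed it. Blondin et al. [5] compute unions of intervals by accelerating cycles, in a counter model that allows fractional moves. We have to handle indivisible moves, exact time windows and costs together, along walks of exponential length.

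## 2. Complexity of the Minimum Excess Time Route Problem

In this section and the next, travel times are constant. Both problems then lie in PSPACE. To see this, let $H$ be the least common multiple of the cycle times. The cost of continuing a walk depends only on the current node and the time modulo $H$. Hence some optimal route has at most $nH$ arcs. Such a route can be guessed one arc at a time in polynomial space, and Savitch's theorem applies.

Our first reduction starts from the following problem, which is PSPACE-complete [11].

**Bounded Counter Problem.** We are given an integer $b\ge1$ and a directed graph. Each arc has an increment $p\in[-b,b]$ and a guard $[g_1,g_2]\subseteq[0,b]$. The arc can be taken with counter value $x$ if $x\in[g_1,g_2]$ and $x+p\in[0,b]$, and it changes the value to $x+p$. Starting from a given node with value 0, can we reach a given target node with a given value $x^*\in[0,b]$?

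**Theorem 1.** *Deciding whether a coordinated network with constant travel times has a nonstop route is PSPACE-complete.*

**Proof.** Put $C=2b+1$. Give each arc travel time $C+p$ and a light that is green exactly when $t\bmod C\in[g_1,g_2]$. Join the target node to a new sink by an arc of travel time $C$ whose light is green only when $t\bmod C=x^*$.

An arc entered at a time congruent to $x\in[0,b]$ is left at a time congruent to $x+p$. If $x+p\notin[0,b]$, then $(x+p)\bmod C\in[b+1,2b]$, and at such a time every light is red. So nonstop routes correspond exactly to solutions of the counter problem. ♦

**Theorem 2.** *Suppose that travel times are constant, one light has cycle time $C+1$, and all other lights have cycle time $C$. It is PSPACE-hard to distinguish networks that have a nonstop route from networks in which every route waits at least $C+1$.*

**Proof.** Multiply each travel time in the preceding network by $C+1$. This changes no time modulo $C$. Append a final arc, of travel time $C+1$, whose light is green only at multiples of $C+1$.

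On every route, both the arrival time and the driving time are multiples of $C+1$. Hence so is the waiting time. It can be 0 if and only if the original network has a nonstop route. ♦

Unless P = PSPACE, these theorems limit what an algorithm can guarantee about the optimal value.

**Observation 1:** *Even in coordinated networks, the minimum excess time cannot be approximated within any multiplicative factor in polynomial time.*

**Observation 2:** *An additive error of $\varepsilon C$ cannot be achieved in time polynomial in the input length and $\log(1/\varepsilon)$, because $\varepsilon=1/(2C)$ would decide the nonstop problem.*

**Observation 3:** *Without a common cycle time, no polynomial algorithm gives an upper bound on the minimum excess time that is in error by less than the longest cycle time.*

## 3. Complexity with Small Numbers and with General Costs

The preceding reductions use large numbers, as does the NP-hardness proof in [2, Theorem 6]. When cycle times may differ, large numbers are unnecessary. We reduce from the following PSPACE-complete problem [17].

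**Quantified Formula Problem.** Given a formula $\varphi$ in conjunctive normal form and quantifiers $Q_j\in\{\exists,\forall\}$, is $Q_kx_k\cdots Q_1x_1\,\varphi(x)$ true?

**Theorem 3.** *Deciding whether a nonstop route exists is PSPACE-complete even if all travel times are 1, all cycle times are at most $n^2$, and all indegrees and outdegrees are at most 2.*

**Proof.** Let $p_1<\dots<p_k$ be the first $k$ primes that are at least 5. Put $P_0=1$ and $P_j=p_1\cdots p_j$. Represent an assignment $x\in\{0,1\}^k$ by the time
$$t(x)=\sum_{j=1}^k x_jP_{j-1}<P_k .$$
We describe a deterministic machine with polynomially many control states and a clock $t$, initially 0. In one step the machine can halt, add 1 to $t$, or branch on $t\bmod p_i$ for some $i$.

We first show that the machine can read $x_j$ when $t=t(x)$. Since $\sum_{i<j}P_{i-1}<P_{j-1}/4$, the fractional part of $t/P_j$ lies in $[x_j/p_j,\,(x_j+\tfrac14)/p_j)$. Let $u_{ij}$ be the inverse of $P_j/p_i$ modulo $p_i$. The Chinese remainder theorem gives
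$$\frac{t}{P_j}\equiv\sum_{i\le j}\frac{u_{ij}t\bmod p_i}{p_i}\pmod 1 .$$
The machine rounds each term up to a multiple of $1/(4kp_j)$ and adds the terms modulo 1. The accumulator has only $4kp_j$ possible values. The result lies in $[x_j/p_j,\,(x_j+\tfrac12)/p_j)$, and so determines $x_j$.

Say that "true" *decides* $\exists$ and that "false" *decides* $\forall$. The machine repeats the following steps.

1. Evaluate $v=\varphi(x)$, reading the variables clause by clause.
2. Find the least $j$ such that $x_j=0$ and $v$ does not decide $Q_j$. If there is none, halt, and accept if and only if $v$ is true.
3. Add 1 to $t$, and keep doing so until $p_1,\dots,p_{j-1}$ all divide $t$.

Step 3 moves to the next multiple of $P_{j-1}$. It therefore sets $x_j=1$, clears $x_1,\dots,x_{j-1}$, and preserves the other variables.

The procedure is depth-first evaluation of the formula. Whenever $x_j=1$, the branch $x_j=0$ under the same outer variables has been evaluated and has failed to decide $Q_j$. So at each level passed in Step 2, the current subformula has value $v$. Hence the machine accepts exactly the true formulas, and it halts with $t<P_k$. Every cycle of its control graph advances the clock.

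Now take the control states as nodes, with the accepting state as sink. An advance of the clock becomes an arc of travel time 1. A branch on $t\bmod p_i$ becomes $p_i$ arcs of travel time 0, each with a light of cycle time $p_i$ that is green for one residue. Reduce degrees with binary trees of unlit arcs of travel time 0. Add a new source, joined to the initial state by another such arc. A nonstop route exists if and only if the machine accepts.

It remains to make all travel times 1. Let $\Lambda\ge p_k$ be the number of nodes. The arcs of travel time 0 form an acyclic graph. Choose a topological numbering $\nu:N\to\{0,\dots,\Lambda-1\}$ of this graph with $\nu(s)=0$. Replace an arc $(i,j)$ of travel time $d$ by a path of $\Lambda d+\nu(j)-\nu(i)\ge1$ unit arcs. Put its light on the first arc of the path, with $g,r,h$ multiplied by $\Lambda$.

A nonstop visit to $i$ at time $t$ becomes a visit at time $\Lambda t+\nu(i)$, and the vehicle sees the same colors. Cycle times are at most $\Lambda p_k\le n^2$. ♦

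**Theorem 4.** *Fix rational $\alpha,\beta\ge0$. With constant travel times and unrestricted cycle times, the minimum cost route problem is PSPACE-complete if $\alpha<\beta$, and is in NP if $\alpha\ge\beta$.*

**Proof.** Let $\alpha<\beta$. Take the network with travel times 0 and 1 from the preceding proof, and put $T=P_k$. Add a unit loop at its sink. Add an arc of travel time 0 from there to a new sink, with the light $g=r=h=T$. This light is red until time $T$, so every route satisfies
$$c(W)=\alpha d(W)+(\beta-\alpha)e(W)\ge\alpha T+(\beta-\alpha)e(W).$$
A route of cost at most $\alpha T$ is therefore nonstop, and the formula is true. Conversely, if the formula is true, the vehicle can follow the machine and then take the loop until time $T$. This costs $\alpha T$.

If $\alpha\ge\beta$, write $c(W)=\beta d(W)+(\alpha-\beta)d^*(W)$. By the FIFO property, deleting a cycle increases neither term. Hence some optimal route is a path. ♦

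## 4. An Additive Approximation Scheme for Coordinated Networks

In this section the network is coordinated with cycle $C$, and travel times need not be constant. We delete the nodes that cannot be reached from $s$ and assume that $f$ remains. If $\beta=0$, we have a static shortest path problem. We therefore scale the costs so that $\beta=1$.

### Working with the Phase Network

A *phase network* has *states* $(i,x)$, where $i$ is a node and $x\in\{0,\dots,C-1\}$. It has $M$ *transitions*. A transition $\tau$ has a tail node, a head node, a *window* $[p_\tau,q_\tau]$, an integer *shift* $\sigma_\tau$ and a rational *toll* $c_\tau\ge0$. It takes each phase $x$ in its window at the tail to the phase $x+\sigma_\tau\in[0,C-1]$ at the head.

A *run* is a sequence of transitions, each applied to the state produced by the previous one. A *schedule* may also contain waits. A wait of length $w$ takes $(i,x)$ to $(i,(x+w)\bmod C)$. The cost of a schedule is its total toll plus its total wait.

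To build the phase network of $G$, we use the reduced costs of [2]. Let $\pi(i)$ be the distance from $s$ to $i$ under the lengths $d^*$. For each arc $a=(i,j)$, divide its green phases into intervals on which both $d_a(x)$ and $\lfloor(x+d_a(x))/C\rfloor$ are constant. An unlit arc is always green. Each interval is the window of one transition, which maps $x$ to $(x+d_a(x))\bmod C$ and has toll
$$\alpha\bigl(d_a^*+\pi(i)-\pi(j)\bigr)+d_a(x)-d_a^*\ \ge\ 0 .$$
The number $M$ is linear in the number of intervals in the input.

The *restart states* are $(s,0)$ and, for each lit arc, the state at its tail at which the green phase begins. There are at most $m+1$ of them.

**Property 1.** *(a) If a schedule from $(s,0)$ to $f$ has cost $\gamma$, then its route $W$ satisfies $c(W)\le\gamma+\alpha\pi(f)$. (b) Each route $W$ gives a schedule of cost $c(W)-\alpha\pi(f)$ in which every wait ends at a restart state. (c) For an optimal route, this cost is at most $2nC$.*

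**Proof.** The potentials telescope, which gives (b). For (a), we add that a vehicle waiting only at red lights is never later than the schedule, by the FIFO property.

For (c), periodicity and the FIFO property give $d_a(t)-d_a^*<C$. Each wait is also shorter than $C$. So each arc of a shortest path under $d^*$ contributes less than $2C$. ♦

### Working with Blocks

Fix a rational $\delta>0$. We compare states only when they belong to the same node, and then identify them with their phases. A *cell* consists of the states at one node that have a common value of $\lfloor x/\delta\rfloor$. There are $R\le n(C/\delta+1)$ cells. The *markers* are the states $p_\tau$ and $q_\tau$ at the tail of each transition $\tau$. There are at most $2M$ markers. Put $D=2R+2M$.

Let $S$ be a set of states. At each node, cut $S$ wherever two consecutive phases differ by more than $\delta$. The pieces are the *blocks* of $S$. The *span* of a block $K$ is the interval $[\mathrm{lo}(K),\mathrm{hi}(K)]$ from its least state to its greatest. Write $[S]$ for the union of the spans. The definition gives the following property.

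**Property 2.** *Two states of $[S]$ that differ by at most $\delta$ lie in the same span. In particular, each cell meets at most one span. Also, if $S\subseteq[S']$, then each span of $S$ lies in a span of $S'$.*

Our algorithm stores a schedule for every state of $S$. To *tidy* $S$, we do two things.

- We add each marker in $[S]\setminus S$. Its schedule is that of the preceding state of $S$, followed by a wait of length at most $\delta$.
- We delete each state that is not a marker and is neither the least nor the greatest state of $S$ in its cell.

Tidying changes no span, and it leaves at most $D$ states.

We measure progress by
$$\Phi(S)=2\,\#\{\text{cells meeting }[S]\}+\#\{\text{markers in }[S]\}-\#\{\text{blocks of }S\}.$$
This is an integer between 0 and $D$. For a block $K$, let $\mathrm{top}(K)$ be the greatest state $x\ge\mathrm{hi}(K)$ in the cell of $\mathrm{hi}(K)$ such that $(\mathrm{hi}(K),x]$ contains no marker.

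**Lemma 1.** *If $S\subseteq[S']$, then $\Phi(S)\le\Phi(S')$. If equality holds, containment of spans is a bijection $K\mapsto K'$ from the blocks of $S$ to those of $S'$. Moreover, the spans of $K$ and $K'$ meet the same cells and contain the same markers. In particular, $\mathrm{hi}(K')\le\mathrm{top}(K)$.*

**Proof.** Suppose that $k$ cells meet $[S']$ but not $[S]$. By Property 2, a span of $S'$ that contains no span of $S$ meets only these new cells, so there are at most $k$ such spans. The number of blocks therefore rises by at most $k$. Hence $\Phi(S')-\Phi(S)$ is at least $k$ plus the number of new markers.

In the case of equality there are no new cells and no new markers, and the number of blocks is unchanged. Each span of $S'$ contains a span of $S$, and hence exactly one. The remaining assertions follow from Property 2. ♦

For a block $K$ at the tail of $\tau$, write $K_\tau=K\cap[p_\tau,q_\tau]$. The next lemma is the reason that errors do not accumulate along a run.

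**Lemma 2.** *Let $K$ be a block of a tidy set, and suppose that its span meets the window of $\tau$ in a nonempty interval $I$. Then $K_\tau$ contains both ends of $I$. If $K_\tau+\sigma_\tau\subseteq[S']$, then $I+\sigma_\tau$ lies in one span of $S'$.*

**Proof.** Each end of $I$ is an end of the span or a marker in the span, so it belongs to $K$. Consecutive states of $K_\tau+\sigma_\tau$ differ by at most $\delta$. Now apply Property 2. ♦

### Working with Long Runs

The value of $\Phi$ can rise only $D$ times, but exponentially many transitions may separate two rises. We next show how to skip over them. Fix a rational $\theta\in(0,1]$. The first lemma combines repeated squaring with geometric rounding.

**Lemma 3.** *Let a directed graph have integer gains and nonnegative rational tolls on its arcs, and let $b>0$ and an integer $L\ge1$ be given. Call a walk admissible if it has at most $L$ arcs and toll at most $b$. For each pair of vertices joined by an admissible walk, we can find a program for a walk between them whose toll is at most $(1+\theta)b$ and whose gain is at least that of every admissible walk between them. The time is polynomial in the input length, $\log L$ and $1/\theta$.*

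**Proof.** Put $\lambda=\lceil\log_2L\rceil$, $v=\theta b/2^{\lambda+2}$ and $\eta=\theta/(4\lambda+4)$. The *grades* are the numbers $v(1+\eta)^k$ with $k\ge0$.

Table 0 is formed from the walks with at most one arc, each labeled by its toll rounded up to a grade. Table $k+1$ is formed from concatenations of two entries of table $k$, each labeled by the sum of the two labels rounded up to a grade. In every table we discard labels above $(1+\theta)b$. For each pair of ends and each label, we keep one walk of largest gain. The tables have polynomial size, and a label is always an upper bound on the toll.

Consider a walk with at most $2^k$ arcs and toll $c\le b$, where $k\le\lambda$. Splitting it in half and using induction, we find an entry of table $k$ with the same ends, no smaller gain, and label at most $(1+\eta)^{k+1}(c+2^kv)$. This label is not discarded, because it is at most $e^{\theta/4}(1+\theta/4)b\le(1+\theta)b$. We take the best entry of table $\lambda$ for each pair. ♦

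**Lemma 4.** *Given a tidy set $S$ and $b>0$, we can compute a set $E(S,b)$ of states with the following properties, in time polynomial in the input length, $D$ and $1/\theta$.*

*(a) Each state of $E(S,b)$ comes with a program for a run that reaches it from $S$ with toll at most $(1+\theta)b$.*

*(b) $E(S,b)$ contains every state reached from $S$ by one transition of toll at most $b$.*

*(c) If $S\cup E(S,b)\subseteq[S']$ and $\Phi(S')=\Phi(S)$, then every run of toll at most $b$ that starts in $[S]$ ends in $[S']$.*

**Proof.** We begin with the states required by (b), and add at most two more for each block.

*Links and trails.* A *link* is a pair $(K,\tau)$ such that $c_\tau\le b$, the set $K_\tau$ is nonempty, and the cell of $\max K_\tau+\sigma_\tau$ meets the span of some block $H$ of $S$. We call $H$ the *head* of the link, and $\max K_\tau+\sigma_\tau-\mathrm{hi}(H)$ its *gain*.

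A link is *open* if $p_\tau\le\mathrm{hi}(K)<q_\tau$. In that case $\max K_\tau=\mathrm{hi}(K)$. Since $q_\tau$ is a marker, the window then contains all of $[\mathrm{hi}(K),\mathrm{top}(K)]$.

A *trail* is a nonempty sequence of links $(K_0,\tau_1),\dots,(K_{r-1},\tau_r)$ in which the $t$-th link has head $K_t$ and all links after the first are open. For a trail, define $y_0=\max (K_0)_{\tau_1}$ and $y_t=y_{t-1}+\sigma_{\tau_t}$. The gains telescope, so for $t\ge1$,
$$y_t-\mathrm{hi}(K_t)=\text{the total gain of the first } t \text{ links}.\tag{1}$$

*Construction.* Form a graph whose vertices are the blocks and whose arcs are the open links. Add a start vertex, with one arc to the head of each link, carrying the gain and toll of that link. Trails are the nonempty walks from the start vertex.

Apply Lemma 3 with $L=nC$, from the start vertex to each block. Replace each trail obtained by its nonempty suffix of largest gain. The result is again a trail, and each of its proper prefixes has nonnegative gain.

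Let $t^*$ be the first $t\ge1$ with $y_t>\mathrm{top}(K_t)$, or let $t^*=r$ if there is none. By (1),
$$\mathrm{hi}(K_t)\le y_t\le\mathrm{top}(K_t)\qquad\text{for }0<t<t^*.\tag{2}$$
Thus $\tau_1,\dots,\tau_{t^*}$ is a run from $y_0\in S$. We put its final state $y_{t^*}$ into $E(S,b)$.

These operations can be done on the program. For each symbol, store the total gain and the largest gain of a nonempty suffix. Also store the maximum, over nonempty prefixes, of the prefix gain minus $\mathrm{top}(H)-\mathrm{hi}(H)$, where $H$ is the last head of the prefix. These three numbers for a concatenation follow from those for its two parts. Each cut is then located by one descent through the program, which adds at most one symbol per level.

Finally, repeat the construction with the order of the phases reversed. Properties (a) and (b) now hold. We assume the hypothesis of (c) and use the bijection $K\mapsto K'$ of Lemma 1.

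*Heads are correct.* Suppose that $c_\tau\le b$ and that the window of $\tau$ meets the span of $K$. By (b) and Lemma 2, $K_\tau+\sigma_\tau$ lies in the span of one block $H'$. This span meets the same cells as the span of $H$. Therefore
$$(K,\tau)\text{ is a link with head }H,\quad\text{and}\quad K_\tau+\sigma_\tau\subseteq\mathrm{span}(H').\tag{3}$$
The reversed construction assigns the same head.

*Trails do not leave the spans of $S'$.* Take one of the trails selected in the construction. We claim that $y_{t^*}\in\mathrm{span}(K'_{t^*})$.

If $t^*=1$, this follows from (3). If $t^*>1$, then (3) puts $\mathrm{hi}(K_{t^*-1})+\sigma_{\tau_{t^*}}$ in that span. By (2), $y_{t^*}$ is within $\delta$ of this state. Since $y_{t^*}\in E(S,b)\subseteq[S']$, Property 2 proves the claim.

It follows that $y_{t^*}\le\mathrm{hi}(K'_{t^*})\le\mathrm{top}(K_{t^*})$, which forces $t^*=r$. By (1) and Lemma 3, every trail that ends at $K$, has at most $L$ links and has toll at most $b$ satisfies
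$$\mathrm{hi}(K)+\text{gain}\le\mathrm{hi}(K').\tag{4}$$

*Runs do not leave the spans of $S'$.* Let a run of toll at most $b$ use transitions $\tau_1,\dots,\tau_r$ and visit $z_0,\dots,z_r$, with $z_0\in[S]$. After deleting cycles we may assume that $r\le L$. Let $K_0$ be the block of $S$ whose span contains $z_0$. We show by induction that $(K_{t-1},\tau_t)$ is a link whose head $K_t$ satisfies $z_t\in\mathrm{span}(K'_t)$.

The window of $\tau_t$ contains $z_{t-1}\in\mathrm{span}(K'_{t-1})$. Its ends are markers, so by Lemma 1 neither end lies in $\mathrm{span}(K'_{t-1})\setminus\mathrm{span}(K_{t-1})$. Hence the window meets the span of $K_{t-1}$, and (3) shows that $(K_{t-1},\tau_t)$ is a link. For the same reason, this link is open if $z_{t-1}>\mathrm{hi}(K_{t-1})$.

Let $t_0<t$ be the last index with $z_{t_0}\le\mathrm{hi}(K_{t_0})$. It exists because index 0 qualifies. The links numbered $t_0+1,\dots,t$ form a trail. By Lemma 2, this trail starts from the state
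$$\min\{\mathrm{hi}(K_{t_0}),\,q_{\tau_{t_0+1}}\}\ \ge\ z_{t_0}.$$
It has the same shifts as the run, so (1) and (4) give $z_t\le\mathrm{hi}(K'_t)$. The reversed construction gives $z_t\ge\mathrm{lo}(K'_t)$. This completes the induction and proves (c). ♦

### The Covering Algorithm

The input is a phase network, an initial state $x_0$, a budget $B>0$, and the parameters $\delta$ and $\theta$.

**Step 1.** Put $u=\theta B/(2D+1)$, $J=\lfloor B/u\rfloor+2D+1$ and $S_0=\{x_0\}$. Give $x_0$ the empty schedule.

**Step 2.** For $j=1,\dots,J$, obtain $S_j$ by tidying
$$S_{j-1}\ \cup\ \bigcup_{i<j}E\bigl(S_i,(j-i)u\bigr).$$
A new state supplied by Lemma 4 receives the schedule of its starting state in $S_i$, followed by its run.

**Theorem 5.** *The covering algorithm runs in time polynomial in the input length, $C/\delta$ and $1/\theta$. Every schedule it stores has total wait at most $2M\delta$, and no wait wraps around the cycle. If a run from $x_0$ of toll $c\le B$ ends at $z$, then some stored schedule has toll at most $c+3\theta B$ and ends at a state in $[z-\delta,z]$ at the same node.*

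**Proof.** Each $S_j$ has at most $D$ states, and Lemma 4 is applied $O(J^2)$ times. A schedule is stored as a pointer to an earlier schedule, followed by a wait or a program. This proves the time bound.

A wait is created only when tidying adds a marker, and it leads to a larger phase. Markers are never deleted, so at most $2M$ waits are created in the whole computation. A schedule contains each of them at most once. This proves the bound on waiting.

By induction, every schedule of $S_j$ has toll at most $(1+\theta)ju$. We shall show that
$$z\in[S_j]\quad\text{for some } j\le c/u+2D+1.\tag{5}$$
Then $j\le J$, and $S_j$ has a state in $[z-\delta,z]$. Its toll is at most $(1+\theta)(c+\theta B)\le c+3\theta B$, as required.

To prove (5), imagine Step 2 continued indefinitely. Let the run visit $z_0,\dots,z_r$, and let $c(t,t')$ be its toll between $z_t$ and $z_{t'}$. Suppose that $z_t\in[S_i]$ and $t<r$. Initially we take $t=i=0$. For $t'\ge t$, put
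$$j(t')=i+1+\lfloor c(t,t')/u\rfloor .$$
If $\Phi(S_{j(t')})=\Phi(S_i)$, then $z_{t'}\in[S_{j(t')}]$ by Lemma 4(c). If this applies to $t'=r$, we stop.

Otherwise, take the least $t'>t$ with $\Phi(S_{j(t')})>\Phi(S_i)$. Then $z_{t'-1}\in[S_{j(t'-1)}]$. By Lemmas 2 and 4(b), we have $z_{t'}\in[S_{i'}]$, where
$$i'=j(t'-1)+1+\lfloor c(t'-1,t')/u\rfloor .$$
This index satisfies $j(t')\le i'\le i+2+c(t,t')/u$. In particular, $\Phi(S_{i'})>\Phi(S_i)$. We replace $(t,i)$ by $(t',i')$ and continue until the run is exhausted.

There are at most $D$ replacements. Each adds at most 2 to the index beyond the toll divided by $u$, and the last stretch adds at most 1. This proves (5). ♦

### The Minimum Cost Route Algorithm

Let $0<\varepsilon\le1$. Put
$$B=2nC,\qquad\theta=\frac{\varepsilon}{12n(m+1)},\qquad\delta=\frac{\varepsilon C}{2(m+1)(2M+1)}.$$

**Step 1.** Run the covering algorithm from each restart state.

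**Step 2.** Build a graph on the restart states and one terminal vertex. For each stored schedule from a restart state $\rho$ to a state $(i,x)$, add an arc from $\rho$ to each restart state $(i,y)$. Its length is the cost of the schedule plus $(y-x)\bmod C$. If $i=f$, also add an arc from $\rho$ to the terminal vertex, with the cost of the schedule as its length.

**Step 3.** Find a shortest path from $(s,0)$ to the terminal vertex. Concatenate its schedules and remove the waits.

**Theorem 6.** *Let $G$ be a FIFO network that is coordinated with cycle $C$, has interval-encoded integer travel times, and contains a route. Let $\alpha,\beta\ge0$ and $\varepsilon\in(0,1]$ be rational, and let $\mathrm{OPT}$ be the minimum cost of a route. In time polynomial in the input length and $1/\varepsilon$, we can compute a program for a route $W$ and a number $\Gamma$ such that*
$$c(W)\le\Gamma\le\mathrm{OPT}+\varepsilon\beta C .$$

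**Proof.** Recall that we have scaled $\beta$ to 1. The time bound follows from Theorem 5.

Take the schedule of an optimal route given by Property 1(b), and cut it after each wait. Each resulting *leg* is a run from a restart state. Every leg but the last is followed by a wait to a restart state. If two legs start at the same state, delete the portion between those starts. At most $m+1$ legs remain, and each has toll at most $B$ by Property 1(c).

Replace the run of each leg by the schedule supplied by Theorem 5. Its toll rises by at most $3\theta B$, and it contains at most $2M\delta$ of waiting. It ends at most $\delta$ earlier in phase, so the wait that follows rises by at most $\delta$. Thus each leg is matched by an arc of Step 2 whose length exceeds its cost by at most
$$3\theta B+(2M+1)\delta=\frac{\varepsilon C}{m+1}.$$
The path found in Step 3 therefore has length $\gamma\le\mathrm{OPT}-\alpha\pi(f)+\varepsilon C$. It describes a schedule of cost $\gamma$. By Property 1(a), we may take $\Gamma=\gamma+\alpha\pi(f)$. ♦

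The route obeys the original lights and travel times exactly. By Observations 1–3, unless P = PSPACE, the guarantee cannot be made multiplicative, the dependence on $1/\varepsilon$ cannot be made polylogarithmic, and the common cycle time cannot be dropped.

## 5. Nonstop Routes and Walks of Minimum Range

We first apply the covering algorithm to coordinated networks with constant travel times. We take $\alpha=0$, so that all tolls vanish, and set $B=\theta=1$.

For an integer vector $X$ indexed by the lights, let $G(X)$ be the network in which the green phase of light $a$ starts $X_a$ units later and ends as before. An arc with no green time left is deleted. A light whose green phase covers a whole cycle is always green. Write $\mathbf 1$ for the vector of ones. Removing waits of total length at most $\eta$ makes each arc entry at most $\eta$ units earlier. This gives the following property.

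**Property 3.** *For an integer $\eta\ge0$, if $G(X)$ has a schedule from $(s,0)$ to $f$ with total wait at most $\eta$, then its route is nonstop in $G(X-\eta\mathbf 1)$.*

**Theorem 7.** *Let $\eta\ge1$ be an integer. Suppose that a coordinated network with constant travel times has a nonstop route that never enters an arc during the first $\eta$ units of a green phase. Then a program for a nonstop route can be found in time polynomial in the input length and $C/\eta$.*

**Proof.** Run the covering algorithm on $G(\eta\mathbf 1)$ with $\delta=\eta/(2M)$. By Theorem 5, it finds a schedule to $f$ with total wait at most $\eta$. Apply Property 3. ♦

A small random change in the timing plan therefore removes the hardness in Theorem 1. The next theorem is a smoothed complexity bound in the style of Beier and Vöcking [4].

**Theorem 8.** *Let $G$ be coordinated with constant travel times, and let $U\ge1$ be an integer no larger than any green time. Choose the $X_a$ independently and uniformly from $\{0,\dots,U-1\}$. There is an algorithm that always decides correctly whether $G(X)$ has a nonstop route. For every $\rho\in(0,1)$, with probability at least $1-\rho$ its running time is polynomial in the input length, $C/U$ and $1/\rho$.*

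**Proof.** For $\eta=C,\lfloor C/2\rfloor,\lfloor C/4\rfloor,\dots,0$, run the covering algorithm on $G(X+\eta\mathbf 1)$ and on $G(X)$, with $2M\delta=\eta+\frac12$. Waits are integers, so each stored schedule waits at most $\eta$.

If the first computation reaches $f$, answer yes, which is correct by Property 3. If the second does not reach $f$, answer no, which is correct by Theorem 5. At $\eta=0$ the computations coincide, so the algorithm stops.

If the round with value $\eta$ gives no answer, then $G(X-\eta\mathbf 1)$ has a nonstop route and $G(X+\eta\mathbf 1)$ has none. Having a nonstop route is monotone in $X$. So the probability of this event is at most the total variation distance between $X-\eta\mathbf 1$ and $X+\eta\mathbf 1$, which is at most $2m\eta/U$.

Consider the first round with $\eta\le\rho U/(2m)$. The algorithm passes beyond it with probability at most $\rho$. Up to and including this round, $\eta+\frac12\ge\rho U/(4m)$, so Theorem 5 gives the time bound. ♦

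Our last application involves no lights. Let the arcs of a network have integer weights of either sign. The *range* of a walk is its largest partial sum minus its smallest, with the empty sum included. If the weights are deposits into and withdrawals from a store, the range is the least capacity for which some initial stock avoids both shortage and overflow.

**Theorem 9.** *Deciding whether some walk from $s$ to $f$ has range at most a given integer is PSPACE-complete. If $f$ is reachable from $s$, a program for a walk whose range is at most $1+\varepsilon$ times the minimum can be found in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** A walk can be guessed while storing only its current, largest and smallest partial sums. So the problem is in PSPACE.

For hardness, take an instance of the bounded counter problem. Replace each guard by four consecutive arcs of weights $-g_1$, $g_1$, $b-g_2$ and $g_2-b$. Put arcs of weights $b$ and $-b$ before the initial node, and arcs of weights $-x^*$ and $b$ after the target node. The first two arcs make 0 and $b$ partial sums. So a walk has range at most $b$ exactly when all its partial sums lie in $[0,b]$. This enforces the guards and the final value $x^*$.

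For the approximation, assume $\varepsilon\le1$. First test for range 0, using only the arcs of weight 0. Then try $Y=\lfloor(1+\varepsilon)^k\rfloor$ for $k=0,1,\dots$, until $Y$ is at least the sum of the absolute weights. One of these values lies between the optimum and $1+\varepsilon$ times the optimum.

For each $Y$, put $\Delta=\lfloor\varepsilon Y\rfloor$ and $C=Y+\Delta+1$. An arc of weight $w$ gives a transition of shift $w$ and toll 0. Its window consists of the $x$ with $x,x+w\in[0,C-1]$, and we omit the transition if there are none. Run the covering algorithm with $2M\delta=\varepsilon Y$ from each of the $O(1/\varepsilon)$ phases at $s$ that are multiples of $\Delta+1$.

A walk of range at most $Y$ is a run from one of these phases. In that case Theorem 5 supplies a schedule to $f$. Removing its waits lowers each phase by at most $\varepsilon Y$, so its walk has range at most $(1+2\varepsilon)Y$. The least successful $Y$ thus gives a ratio of at most $(1+2\varepsilon)(1+\varepsilon)\le1+5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ♦

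Theorem 2 rules out an extension of Theorem 6 to two cycle times, unless P = PSPACE. We leave open whether Theorem 7 extends to every fixed number of cycle times when the promised route has a margin at both ends of each green phase. For the general theory of FIFO networks, see Dean [9].
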